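# A Short Proof of a Constant Adaptivity Gap for the Linear Threshold Model on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study influence maximization in the linear threshold model with full-adoption feedback and a budget of $k$ seeds. Tao, Wang and Yang [TWY23] bounded the adaptivity gap of in-arborescences by $\frac{4e^2}{e^2-1}\approx 4.63$, through a reduction to the corresponding theorem for the independent cascade model.

We give a direct proof, consisting of two elementary lemmas and one exchange of summation. It uses neither the independent cascade model nor submodularity. It yields the smaller bound $3-\frac1k$ and applies to every orientation of a forest. A separate example shows that the adaptivity gap of in-arborescences, taken over all budgets, is at least $2$.

## 1 Introduction

In the *influence maximization problem* [DR01, RD02, KKT03], one selects $k$ seeds in a weighted directed graph so that a random diffusion started from them reaches as many vertices as possible in expectation. The standard diffusion rules are the *independent cascade* (IC) model and the *linear threshold* (LT) model. In the adaptive problem with *full-adoption feedback* [GK11], the whole cascade of each seed is revealed before the next seed is chosen. The *adaptivity gap* is the largest factor by which this information can raise the optimum.

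Tao, Wang and Yang [TWY23] proved that the LT adaptivity gap of in-arborescences is at most $\frac{4e^2}{e^2-1}$. Their proof has four parts:

1. an LT policy with $k$ seeds is simulated by an IC policy with $2k$ seeds;
2. the non-adaptive optima of the two models are compared by induction on the tree;
3. adaptive submodularity of the IC model [GK11] brings the budget back from $2k$ to $k$;
4. the IC adaptivity gap is bounded by $\frac{2e^2}{e^2-1}$, which is a theorem of [DPV23].

De Azevedo and Hennebelle [AH26] recently lowered the IC bound to $2$. Using their theorem in the last part gives $4$ for the LT model, but all four parts are still needed. The proof below replaces them with a single argument inside the LT model, and invokes no earlier bound on an adaptivity gap.

### 1.1 Our Results

An *oriented forest* is obtained from an undirected forest by giving each edge one direction. In-arborescences and out-arborescences are special cases. Both theorems concern the LT model with full-adoption feedback.

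**Theorem 1.** *For every oriented forest $G$ and every budget $k\ge1$,*
$$\mathrm{OPT}_A(G,k)\le\Big(3-\frac1k\Big)\mathrm{OPT}_N(G,k).$$
*In particular, $AG_{LT}\le 3<\frac{4e^2}{e^2-1}$ for in-arborescences. If $G$ is an out-arborescence, the factor $3-\frac1k$ can be replaced by $2$.*

The last assertion is known [CP19, TWY23], and here it follows from the same calculation. The next result plays no role in the proof of Theorem 1. It limits how far the constant can be improved.

**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$, some in-arborescence $G$ satisfies $\mathrm{OPT}_A(G,k)\ge(2-\frac1k-\varepsilon)\,\mathrm{OPT}_N(G,k)$. Hence $AG_{LT}\ge2$ for in-arborescences.*

**Table 1.** Bounds on the LT adaptivity gap with full-adoption feedback.

| Graph family | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| In-arborescences | $\frac{e}{e-1}$ [CP19] | $\frac{4e^2}{e^2-1}$ [TWY23], or $4$ in combination with [AH26] | between $2$ and $3$ |
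| Out-arborescences | $\frac{e}{e-1}$ [CP19] | $2$ [CP19, TWY23] | at most $2$ |
| Oriented forests | $\frac{e}{e-1}$ [CP19] | | between $2$ and $3$ |

### 1.2 Related Works

Chen and Peng [CP19] gave the first constant bounds for arborescences in the IC model. Their lower bound $\frac{e}{e-1}$ uses directed paths. On paths and out-arborescences the IC and LT models coincide, which accounts for the entries credited to them in Table 1. Fujii and Sakaue [FS19] bounded the LT adaptivity gap in the bipartite setting.

Several ideas in our proof have precedents. The bound of [AH26], which holds for the IC model on bi-directed forests, is obtained by choosing a small seed set that leaves only vertices of low influence and then bounding what a policy can gain beyond it. Our proof follows the same plan, and Lemma 4 is an LT counterpart of its first step. The second step needs a different argument here, because in the LT model a failed edge into a vertex makes the other edges into it more likely to be live. Lemma 3 handles this. Its count of at most $k-1$ extra vertices corresponds to the "critical points" of [TWY23], but requires no simulation.

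The inequality in Lemma 3 is an adaptive version of the linear recursion for activation probabilities on acyclic graphs, due to Chen, Yuan and Zhang [CYZ10]. The expansion of LT influence into paths that avoid the other seeds, used in Lemma 4, appears in Goyal, Lu and Lakshmanan [GLL11]. Everything we need is proved below.

## 2 Preliminaries

### 2.1 Linear Threshold Model

An influence graph is a finite directed graph $G=(V,E)$ with weights $p_{u,v}\ge0$ such that $\sum_u p_{u,v}\le1$ for every $v$. We put $p_{u,v}=0$ when $(u,v)\notin E$.

We use the live-edge form of the model [KKT03], which is also the form in which [TWY23] defines the adaptive problem. Independently of all other vertices, each vertex $v$ *picks* at most one of its in-edges, taking $(u,v)$ with probability $p_{u,v}$. Picked edges are called *live* and form a random graph $L$. A seed set $S$ activates the set $R(S,L)$ of vertices reachable from $S$ in $L$, including $S$ itself. Its influence spread is $\sigma(S)=\mathbf E\,|R(S,L)|$.

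### 2.2 Non-adaptive Influence Maximization

The non-adaptive optimum is $\mathrm{OPT}_N(G,k)=\max_{|S|\le k}\sigma(S)$. Since $\sigma$ is monotone, requiring $|S|=k$ gives the same value whenever $k\le|V|$.

### 2.3 Adaptive Influence Maximization

The graph $L$ is drawn once and hidden. A *policy* with budget $k$ runs for at least one and at most $k$ rounds. In each round it chooses a seed $s$, as a function of its earlier observations, and then observes $R(\{s\},L)$. A vertex is *active* once some chosen seed has reached it.

Let $A$ be the final set of active vertices. The adaptive optimum $\mathrm{OPT}_A(G,k)$ is the maximum of $\mathbf E|A|$ over all policies with budget $k$. A randomized policy is a mixture of deterministic ones, so it suffices to consider the latter.

### 2.4 Adaptivity Gap

The adaptivity gap of a family of influence graphs is
$$AG_{LT}=\sup_{G,k}\frac{\mathrm{OPT}_A(G,k)}{\mathrm{OPT}_N(G,k)},$$
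where $G$ ranges over the family and $k$ over the positive integers.

## 3 Adaptivity Gap for In-Arborescences and Other Oriented Forests

An *in-arborescence* is a rooted tree with every edge directed towards the root. In an *out-arborescence*, every edge is directed away from it.

Fix an oriented forest $G$, a budget $k$ and an optimal policy. Call an active vertex *special* if it is a seed or has at least two in-neighbors in $A$. Put
$$a_v=\Pr[v\in A],\qquad x_v=\Pr[v\text{ is special}],\qquad \lambda=\frac{\mathrm{OPT}_N(G,k)}{k}.$$

The first lemma bounds the activation probabilities by a linear recursion, with an error term of small total size.

**Lemma 3.** *We have $\sum_v x_v\le2k-1$, and every vertex $v$ satisfies*
$$a_v-\sum_u p_{u,v}\,a_u\le x_v.\tag{1}$$

*Proof.* Consider a run with $s\le k$ distinct seeds and $b$ other special vertices. Each active vertex that is not a seed has an in-neighbor in $A$, and $b$ of these vertices have at least two. So $A$ spans at least $|A|-s+b$ edges. As $G$ is a forest, $A$ spans at most $|A|-1$ edges. Hence $b\le s-1$, and every run has at most $2k-1$ special vertices.

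Now fix $v$. For an in-neighbor $u$ of $v$, let $F_u$ be the event that $u$ is the first in-neighbor of $v$ to become active, with ties within a round broken by a fixed order. The event $F_u$ is determined by the picks of the vertices other than $v$. Indeed, since $G$ has no directed cycle, the pick of $v$ does not affect which in-neighbors of $v$ a given seed reaches. As long as the seeds reach none of them, it does not affect the feedback, and hence does not affect the choice of the next seed.

If $v$ is active but not special, then it has exactly one in-neighbor $u$ in $A$. In that case $F_u$ occurs and $v$ picks $(u,v)$. By independence,
$$a_v-x_v\le\sum_{u:(u,v)\in E}p_{u,v}\Pr[F_u]\le\sum_u p_{u,v}\,a_u.\qquad\square$$

The second lemma does not involve the policy. It finds a set $S$ such that every vertex outside $S$ has influence at most $\lambda$ once $S$ is deleted.

**Lemma 4.** *There are a set $S\subseteq V$ and positive numbers $(g_u)_{u\in V}$ with*
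$$g_u=1+\sum_{v\notin S}p_{u,v}\,g_v\qquad\text{for all }u\in V,\tag{2}$$
*such that $g_u\le\lambda$ for all $u\notin S$, and $\sum_{u\in S}g_u\le k\lambda$.*

*Proof.* Process each vertex after all of its out-neighbors. (In an in-arborescence, go from the root to the leaves.) At $u$, define $g_u$ by (2), and put $u$ in $S$ if and only if $g_u>\lambda$. Only the bound on the sum remains to be shown.

Call a directed path, possibly of length zero, *good* if none of its vertices after the first lies in $S$. Unrolling (2) expresses $g_u$ as the sum, over the good paths starting at $u$, of the product of their edge weights. The edges of a path are picked by distinct vertices, so $g_u$ is the expected number of live good paths starting at $u$.

Each vertex $w$ is the end of at most one live good path that starts in $S$. This is because a vertex has at most one live in-edge, so such a path is recovered by walking backwards from $w$ until $S$ is first met. Therefore
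$$\sum_{u\in T}g_u\le\sigma(T)\le k\lambda\qquad\text{for every }T\subseteq S\text{ with }|T|\le k.$$
All terms on the left exceed $\lambda$, so $S$ has no subset of size $k$. We may therefore take $T=S$. $\square$

*Proof of Theorem 1.* Multiply (2) by $a_u$, sum over $u$, and exchange the order of summation:
$$
\begin{aligned}
\mathrm{OPT}_A(G,k)=\sum_u a_u
&=\sum_u a_u\Big(g_u-\sum_{v\notin S}p_{u,v}\,g_v\Big)\\
&=\sum_{v\in S}g_v\,a_v+\sum_{v\notin S}g_v\Big(a_v-\sum_u p_{u,v}\,a_u\Big)\\
&\le\sum_{v\in S}g_v+\sum_{v\notin S}g_v\,x_v &&\text{by }a_v\le1\text{ and (1)}\\
&\le k\lambda+\lambda\sum_v x_v &&\text{by Lemma 4.}
\end{aligned}
$$
By Lemma 3, this is at most $(3k-1)\lambda=(3-\frac1k)\,\mathrm{OPT}_N(G,k)$.

In an out-arborescence no vertex has two in-neighbors, so only seeds are special. Then $\sum_v x_v\le k$, and the bound becomes $2\,\mathrm{OPT}_N(G,k)$. $\square$

## 4 Lower Bound for In-Arborescences

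In the following example, seeing one edge fail tells the policy that another edge is live.

*Proof of Theorem 2.* Fix integers $m\ge2$ and $N>k$. Take a directed path $v_1\to\dots\to v_N$, the *spine*, whose edges have weight $1-\frac1m$. For each $i\ge2$ add a *leg*, which is a directed path on $m-1$ new vertices with edges of weight $1$. Join the last vertex of this leg to $v_i$ by an edge of weight $\frac1m$. The result is an in-arborescence $G$ with root $v_N$.

A spine vertex has spread at most $\sum_{j\ge0}(1-\frac1m)^j=m$. A leg vertex has spread at most $(m-1)+\frac1m\cdot m=m$. By the union bound, $\mathrm{OPT}_N(G,k)\le km$.

Consider the following policy. It first seeds $v_1$. In each later round it finds the first inactive spine vertex and seeds the start of that vertex's leg, stopping if the whole spine is active.

Call $i\ge2$ a *break* if $v_i$ picks the edge from its leg. Otherwise $v_i$ picks its spine edge, as the two weights sum to $1$. Breaks occur independently with probability $\frac1m$. Extend this random sequence to all integers $i\ge2$, and let $\tau$ be the $k$-th break, so that $\mathbf E[\tau-1]=km$.

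Suppose that $\tau\le N$. Each cascade then stops just before the next break, and the following seed activates both the leg and the spine vertex at that break. The policy thus activates $v_1,\dots,v_{\tau-1}$ and $k-1$ whole legs. Hence
$$\mathrm{OPT}_A(G,k)\ge\mathbf E\Big[\big(\tau-1+(k-1)(m-1)\big)\,\mathbf 1_{\{\tau\le N\}}\Big].$$
As $N\to\infty$, the right side tends to $km+(k-1)(m-1)$ by monotone convergence. Dividing by $km$ gives $1+(1-\frac1k)(1-\frac1m)$. Choosing first $m$ and then $N$ large enough proves the theorem. $\square$

## 5 Discussions and Open Questions

Theorems 1 and 2 place the LT adaptivity gap of in-arborescences with budget $k$ between $2-\frac1k$ and $3-\frac1k$.

**Question 1.** What is the exact value of $AG_{LT}$ for in-arborescences?

The forest assumption was used only to count special vertices. The rest of Section 3 needs only the absence of directed cycles. On every directed acyclic graph, the ratio $\mathrm{OPT}_A/\mathrm{OPT}_N$ is therefore at most $1+\frac1k\sum_v x_v$. This sum can be much larger than $k$, so the argument does not settle the conjecture of [TWY23] that the LT gap is bounded on all graphs. The following special case is a natural next step.

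**Question 2.** Is $AG_{LT}$ bounded by a constant on directed acyclic graphs?
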